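# Absolute-Loss Misspecification in Contextual MDPs: A Phase Transition in the ERM Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a contextual MDP can be learned when its rewards are within absolute error $\alpha$ of function classes that are accessed through an ERM oracle. If the oracle minimizes $|z-y|^p$ for some $p<1$, an efficient learner achieves sub-optimality linear in $\alpha$. If $p\ge1$, or more generally if the losses are convex, sub-optimality of order $\sqrt\alpha$ is unavoidable for every learner that is polynomially faster than enumerating the class. Our bounds are tight up to constants in the horizon, the numbers of states and actions, and the noise level. They show that the guarantee $\epsilon+2\alpha H$ stated by Levy and Mansour (2022) is unattainable, and they identify what replaces it.

**Keywords:** Contextual MDP, Misspecification, ERM Oracle, Lower Bounds

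## 1. Introduction

A contextual Markov decision process (CMDP) is a sequential decision problem that changes between episodes according to observed side information, such as a patient's record. Contexts rarely repeat, so the learner generalizes through a function class, and that class is usually wrong on some contexts. How this error is measured matters. A model that is exact for all but an $\alpha$ fraction of the patients has absolute error at most $\alpha$, while its root mean square error can be $\sqrt\alpha$.

Levy and Mansour (2022) reduce learning a CMDP to empirical risk minimization (ERM). For both the absolute and the square loss, they state a sub-optimality bound of $\epsilon+2\alpha H$, where $H$ is the horizon and $\alpha$ is the approximation error of the reward classes. We ask what the best possible dependence on $\alpha$ is for any such reduction. For the absolute error, the answer depends discontinuously on the loss that the oracle minimizes.

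**Our contributions.** Let $S$ and $A$ be the state and action spaces, and let $\sigma$ bound the reward noise.

1. *A lower bound for all convex oracles.* Suppose the learner may minimize arbitrary convex losses exactly and adaptively, on data of its choice, over classes of size $|\mathcal F|$. For any fixed $\eta>0$, a budget of $|\mathcal F|^{1-\eta}$ does not suffice to beat $\sqrt{\sigma H|S||A|\alpha}$ by more than a constant factor, for small $\alpha$ (Theorem 1). One absolute-loss call per state-action pair attains this rate, provided that noise is first added to the labels (Theorem 5).
2. *The absolute loss is the exact boundary.* For every $p<1$, an ERM oracle for $|z-y|^p$ gives sub-optimality $\epsilon+2|S||A|\alpha$ in polynomial time (Theorem 6). This is optimal even for learners that know the class (Theorem 2).
3. *Misspecified dynamics.* With a convex oracle, an error of $\alpha$ in the transition probabilities costs $H\sqrt{|S||A|\alpha}$ (Theorem 9).

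The separation between $\sqrt\alpha$ and $\alpha$ appears already for two-armed contextual bandits with Bernoulli rewards.

**Table 1.** Optimal additive term in the sub-optimality, for known dynamics. All entries are capped at $H$.

| Access to the reward classes | Optimal term |
|---|---|
| Efficient, ERM with the absolute loss | $\Theta\big(\lvert S\rvert\lvert A\rvert\alpha+\sqrt{\sigma H\lvert S\rvert\lvert A\rvert\alpha}\big)$ |
| Efficient, ERM with all convex losses | $\Theta\big(\lvert S\rvert\lvert A\rvert\alpha+\sqrt{\sigma H\lvert S\rvert\lvert A\rvert\alpha}\big)$ |
| Efficient, ERM with $\lvert z-y\rvert^p$, $0<p<1$ | $\Theta(\lvert S\rvert\lvert A\rvert\alpha)$ |
| Unrestricted | $\Theta(\lvert S\rvert\lvert A\rvert\alpha)$ |

## 2. Related Work

**Contextual Reinforcement Learning.** CMDPs are due to Hallak et al. (2015). The later oracle-based work of Qian et al. (2024) and Levy et al. (2026) assumes realizability, and the latter nearly settles the regret in that case. We study the approximation term instead.

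Our lower bounds contradict the agnostic statements of Levy and Mansour (2022), and two steps of their analysis explain why.

- The quantity $|r-f|-\alpha$ is treated as nonnegative when its coefficient is replaced by an upper bound.
- Uniform convergence for the absolute loss controls the distance to the noisy reward, whereas the analysis needs the distance to its mean.

Theorems 2 and 1, respectively, show that these steps cannot be repaired. Our examples do not affect their realizable square-loss results.

**Misspecified Contextual Bandits.** For root mean square error $\alpha_2$, Foster et al. (2020) and Krishnamurthy et al. (2021) obtain per-round regret $O(\sqrt{|A|}\,\alpha_2)$. The latter also prove a matching lower bound for policies induced by the class. Theorem 2 is an elementary multi-step version of this amplification. In terms of the absolute error, these algorithms give $\sqrt\alpha$, and we show that convex oracles cannot do better.

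**Convex Losses and ERM Oracles.** Long and Servedio (2010) and Chen et al. (2020) show that minimizing one convex loss fails under corrupted labels. From them we take the idea of setting rare large values against many small ones. Their bounds concern the minimizer itself, while ours concern every algorithm that uses such minimizers as a subroutine. This distinction can matter: Casacuberta et al. (2026) show that adaptive calls to a multiaccuracy oracle achieve what a single call cannot. Black-box ERM lower bounds are known for online learning (Hazan and Koren, 2016) and multicalibration (Okoroafor, 2026).

**Tools.** Algorithm 1 implements the loss of Huber (1964). Algorithm 2 combines the tests of Yatracos (1985) with the boosting argument of Trevisan et al. (2009), and its factor $2$ parallels Bousquet et al. (2019). The constant-potential measure in Lemma 7 is classical (Pólya and Szegő, 1931). The first step of Lemma 3 is in the spirit of hypercontraction methods (Kwapień and Szulga, 1991).

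## 3. Preliminaries and Notations

**Contextual MDP.** The states form layers $S_0=\{s_0\},S_1,\dots,S_H$, and transitions lead from each layer to the next. Each episode starts with an observed context $c$, drawn i.i.d. from a distribution $\mathcal D$ on a finite set $\mathcal C$. The context determines the dynamics $P^c$ and independent rewards $R^c(s,a)\in[0,1]$ with means $r^c(s,a)$. The last layer gives no reward. The dynamics are *context-free* if they do not depend on $c$. The *noise level* is at most $\sigma\in(0,1]$ if $|R^c(s,a)-r^c(s,a)|\le\sigma$ almost surely.

**Learning objective.** A context-dependent policy $\pi$ assigns a policy $\pi_c:S\to\Delta(A)$ to each context. We write $q(s,a\mid\pi_c,P^c)$ for its occupancy measure and $V_c^{\pi}$ for its value. The learner outputs a policy $\pi$ and aims to minimize
$$\operatorname{gap}(\pi)=\mathbb E_{c\sim\mathcal D}\big[\max\nolimits_{\pi'}V_c^{\pi'}-V_c^{\pi}\big].$$

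**Function approximation.** Each pair $(s,a)$ has a class $\mathcal F_{s,a}$ of functions $\mathcal C\to[0,1]$ with pseudo-dimension at most $d$. The *approximation error* is at most $\alpha\in(0,1]$ if
$$\inf_{f\in\mathcal F_{s,a}}\mathbb E_c|f(c)-r^c(s,a)|\le\alpha\qquad\text{for all }(s,a).$$

**ERM oracles.** An *$\ell_p$ call* specifies a pair $(s,a)$ and examples $(c_i,y_i)\in\mathcal C\times[0,1]$. It returns a minimizer of $\sum_i|f(c_i)-y_i|^p$ over $\mathcal F_{s,a}$.

Our lower bound allows more. A *convex call of size $n\ge1$* specifies a pair, a set $I$ of $n$ contexts, and convex functions $\phi_c:[0,1]\to\mathbb R$ for $c\in I$. It returns an exact minimizer of $\sum_{c\in I}\phi_c(f(c))$, as a complete function on $\mathcal C$. This covers $\ell_p$ calls for all $p\ge1$, with arbitrary labels and nonnegative weights.

In the lower bound, each class is a list of $2^d$ functions, so its pseudo-dimension is at most $d$. Ties go to the smallest index. The learner may also *look up* the function at any index, which counts as a call of size one.

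**Budget.** A *convex-oracle learner* is a randomized algorithm that accesses the classes only through convex calls and look-ups. Its *budget* bounds, on every run, the number of episodes plus the total size of its calls. All other computation is free.

## 4. Context-Free Dynamics

Our lower bounds use known, deterministic, context-free dynamics and a uniform $\mathcal D$. They therefore hold in the harder settings as well. We assume that the horizon is long enough to reach the states:
$$|A|\ge2,\qquad H+1\le|S|\le(H+1)|A|^{\lfloor H/2\rfloor}.\tag{1}$$

**Our approach.** Center and rescale the rewards to $y\in\{\pm1\}$. We hide in the class a function $u$ that often equals $\pm\Delta$, and that is then exactly the mean reward. Knowing $u$ is worth about $\Delta$ per step.

On a fraction of order $\Delta^2$ of the contexts, $u$ equals $\pm1$ and is wrong. These errors cancel the correlation between $u$ and $y$, so that $\mathbb E[u\mid y]=0$. Given either value of $y$, the law of $u$ is then a mean-preserving spread of one fixed law $Q$. We fill the rest of the class with decoys drawn from $Q$, which no convex loss ranks below $u$ in expectation.

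**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Assume (1), let $\eta\in(0,1)$, and let $d\ge C\eta^{-2}\ln(|S||A|/\alpha)$ be an integer. For every convex-oracle learner with budget $2^{(1-\eta)d}$, there is a CMDP with $2^{3d}$ contexts, noise level at most $\sigma$, and classes of $2^d$ functions with approximation error at most $\alpha$, on which with probability at least $0.9$,*
$$\operatorname{gap}(\pi)\ge\frac{\eta}{5600}\min\Big\{\sigma H,\sqrt{\sigma H|S||A|\alpha}\Big\}.$$

Without any restriction on the learner, a linear term remains.

**Theorem 2.** *Assume (1). For every $T$ and every learner that uses at most $T$ episodes, there is a CMDP with deterministic rewards and classes $\mathcal F_{s,a}=\{0\}$ of approximation error at most $\alpha$, on which $\operatorname{gap}(\pi)\ge\frac1{48}\min\{H,|S||A|\alpha\}$ with probability at least $0.9$. If the error is instead measured by the root mean square $\alpha_2$, the bound is $\Omega(\min\{H,\sqrt{H|S||A|}\,\alpha_2\})$.*

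**Analysis outline.** A comparison of expectations does not prove Theorem 1, because an exact oracle also reacts to rare fluctuations. We need to compare lower tails at the same threshold, with no dependence on the number or scale of the losses.

**Lemma 3 (tail comparison).** *Let $Q$ be a distribution on a finite set $Z$ with all masses at least $\rho>0$, and let $\theta\in(0,1/2)$. Let distributions $P_1,\dots,P_n$ on $Z$ and functions $\phi_i:Z\to\mathbb R$ satisfy*
$$\chi^2(P_i\|Q)\le\rho\theta^2/64,\qquad \mathbb E_{P_i}\phi_i\ge\mathbb E_Q\phi_i .$$
*Put $X(z)=\sum_i\phi_i(z_i)$, $\mathbf P=\bigotimes_iP_i$ and $\mathbf Q=Q^{\otimes n}$. Then for every $t$,*
$$\mathbf P(X<t)\le4(e^2/\rho)^{4/\theta}\,\mathbf Q(X<t)^{1-2\theta}.$$

The next lemma gives one list of decoys that works against all calls, including adaptively chosen ones.

**Lemma 4 (decoys).** *Let $|Z|=5$, $|\mathcal C|=2^{3d}$ and $N=2^{d-1}$, and let $Q$ be a distribution on $Z$. There are $g_1,\dots,g_N\in Z^{\mathcal C}$ with the following property. For every nonempty $I\subseteq\mathcal C$, each set of the form $\{z:\sum_{c\in I}\phi_c(z_c)<t\}$ that contains no $g_j$ has $Q^{\otimes\mathcal C}$-measure at most $34d|I|/N$.*

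Together, the lemmas show that the oracle is unlikely ever to return $u$. The proofs are in Appendices A and B.

**Algorithm overview.** Both of our algorithms collect i.i.d. examples $(c,R)$ for each state-action pair, as in Levy and Mansour (2022). They fit a reward predictor for each pair and then plan with the predicted rewards. Only the fitting step differs. Below, $\operatorname{clip}$ is the projection onto $[0,1]$.

> **Algorithm 1 (absolute loss).** Replace each label $R$ by $\operatorname{clip}(R+U)$, with an independent $U\sim\mathrm{Unif}[-2\sigma,2\sigma]$. Return the answer of one $\ell_1$ call.

> **Algorithm 2 ($\ell_p$ loss, $p<1$, accuracy $\xi$).** Let $\psi(x)=\max\{-1,\min\{1,x/\xi\}\}$. Start from $g\equiv0$ and repeat:
> 1. Take $n$ fresh examples and define $\widehat J(f)=\frac1n\sum_i(R_i-g(c_i))\,\psi(f(c_i)-g(c_i))$.
> 2. Using one $\ell_p$ call and Lemma 7, find $f\in\mathcal F_{s,a}$ that maximizes $\widehat J$ up to an additive $\xi$.
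> 3. If $\widehat J(f)\le2\xi$, return $g$. Otherwise set $g\leftarrow\operatorname{clip}(g+\xi\psi(f-g))$.

In the next two theorems, the dynamics are known and may depend on the context, and $\epsilon,\delta\in(0,1)$. The number of episodes, the running time and the total size of the calls are polynomial in $d,|S|,|A|,H,1/\epsilon$ and $\log(1/\delta)$. Neither algorithm needs to know $\alpha$.

**Theorem 5.** *With at most $|S||A|$ calls to the $\ell_1$ oracle, Algorithm 1 yields, with probability at least $1-\delta$,*
$$\operatorname{gap}(\pi)\le\epsilon+4|S||A|\alpha+3\sqrt{\sigma H|S||A|\alpha}.$$

**Theorem 6.** *Fix $p\in(0,1)$. With the $\ell_p$ oracle, Algorithm 2 yields $\operatorname{gap}(\pi)\le\epsilon+2|S||A|\alpha$ with probability at least $1-\delta$.*

**Analysis outline.** For $p<1$, there is a label distribution with positive density on $(0,1)$ under which every prediction has the same expected loss. Perturbing it has the effect of giving examples negative weights, which makes the oracle universal. Write $\operatorname{osc}h=\max_{[0,1]}h-\min_{[0,1]}h$.

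**Lemma 7 (simulating any loss).** *Fix $p\in(0,1)$. For each $\tau\in(0,1)$ there are $M>0$ and $k\in\mathbb N$, both polynomial in $1/\tau$, with the following property. For every $1$-Lipschitz $\phi:[0,1]\to\mathbb R$, one can compute in time polynomial in $1/\tau$ labels $y_1,\dots,y_k\in[0,1]$ such that*
$$\operatorname{osc}\Big(\phi-\frac Mk\sum\nolimits_j|\cdot-y_j|^p\Big)\le\tau .$$

The proofs are in Appendix C. The four theorems give Table 1.

**Corollary 8.** *Under (1), the smallest additive term that a convex-oracle learner with polynomial budget can guarantee is $\Theta\big(\min\{H,\,|S||A|\alpha+\sqrt{\sigma H|S||A|\alpha}\}\big)$. With an $\ell_p$ oracle for $p<1$, or with unrestricted access, it is $\Theta(\min\{H,|S||A|\alpha\})$.*

*Proof.* The upper bounds are Theorems 5 and 6, and Theorem 2 gives the second lower bound. For the first, let $x=|S||A|\alpha$. If $x\le\sigma H$, then $x\le\sqrt{\sigma Hx}\le\sigma H$, and we apply Theorem 1 with $\eta=1/2$ and large $d$. Otherwise $x\ge\sqrt{\sigma Hx}$, and we apply Theorem 2. ∎

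The budget in Theorem 1 is also nearly optimal. After $|S||A|2^d$ look-ups, the learner knows the classes and can run Algorithm 2 by itself.

## 5. Context Dependent Dynamics

**Approximately known dynamics.** Theorems 5 and 6 need only an accurate model of the dynamics. Suppose that $\widehat P$ satisfies
$$\mathbb E_c\max_\pi\sum_s\big|q(s\mid\pi,P^c)-q(s\mid\pi,\widehat P^c)\big|\le\xi,$$
and run either algorithm as if $\widehat P$ were the truth. An episode is used only through its context, the event that the target pair is reached, and the reward there. By coupling, the failure probability over $T$ episodes grows by at most $T\xi$. The gap grows by at most $2\xi$.

**Misspecified dynamics.** Levy and Mansour (2022) assume that the dynamics are realizable. The next theorem bounds the cost of dropping this assumption. In it, each pair with an unknown transition has two possible successors, and its class approximates the probability of the first.

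**Theorem 9.** *Let $8H\le|S|\le|A|^{\lfloor H/2\rfloor-1}$, and let $\eta$ and $d$ be as in Theorem 1. There is a family of CMDPs with known rewards, and transition classes of $2^d$ functions with approximation error at most $\alpha$, such that:*

1. *On some member, any given convex-oracle learner with budget $2^{(1-\eta)d}$ has gap $\Omega\big(\eta H\min\{1,\sqrt{|S||A|\alpha}\}\big)$ with probability at least $0.9$.*
2. *For each $p<1$, an efficient learner with an $\ell_p$ oracle has gap at most $\epsilon+2H|S||A|\alpha$ with probability at least $1-\delta$ on every member.*

The proof is in Appendix B.4.

## 6. Discussion

For misspecified CMDPs, the loss minimized by the oracle determines the exponent of the approximation error. At constant noise level, convex oracles extract no more from a bound on the absolute error than the implied bound $\alpha_2\le\sqrt\alpha$.

Theorem 1 concerns black-box reductions. Whether the exponent $1/2$ is forced for an explicit class with polynomial-time ERM, such as bounded linear functions, remains open. We also did not optimize the polynomial in Theorem 6, whose degree depends on $p$ in our proof.

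## Appendix A. Basic Lemmas

### A.1 Proof of Lemma 3

**Step 1: one coordinate.** We show that for $\lambda\ge0$ and $w=e^{-\lambda\phi_i}$,
$$\mathbb E_{P_i}w\le\big(\mathbb E_Qw^{1+\theta}\big)^{1/(1+\theta)}.\tag{2}$$

Rescale $w$ so that $\mathbb E_Qw^{1+\theta}=1$, and let $h=P_i/Q-1$. The assumptions give
$$\mathbb E_Qh=0,\qquad \mathbb E_Qh^2\le\rho\theta^2/64,\qquad |h|\le\theta/8,\qquad \mathbb E_Q[h\ln w]\le0 .$$
Define $G(x)=\frac{x^{1+\theta}-1}{1+\theta}-(x-1)$. Then $G(1)=G'(1)=0$ and $G''(x)=\theta x^{\theta-1}$, so $G\ge0$. Since $\mathbb E_{P_i}w-1=\mathbb E_Q[h(w-1)]-\mathbb E_QG(w)$, it suffices to prove that $\mathbb E_Q[h(w-1)]\le\mathbb E_QG(w)$.

*Case 1: $w\ge1/2$ on all of $Z$.* Let $B(x)=x-1-\ln x\ge0$. On $[1/2,\infty)$ we have $G''\ge\theta B''/4$, and hence $G\ge\theta B/4$. Therefore
$$\mathbb E_Q[h(w-1)]=\mathbb E_Q[h\ln w]+\mathbb E_Q[hB(w)]\le\tfrac\theta8\mathbb E_QB(w)\le\mathbb E_QG(w).$$

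*Case 2: $w<1/2$ at some point.* Since $G''\ge\theta$ on $(0,1]$, that point alone gives $\mathbb E_QG(w)\ge\rho\theta/8$.

Since $G''\ge\theta/2$ on $(0,2]$, we have $G(x)\ge\theta(x-1)^2/4$ for $x\le2$. By convexity, $G(x)\ge\theta(x-1)/4$ for $x\ge2$. In both ranges,
$$h(x-1)\le G(x)/2+2h^2/\theta,$$
by AM-GM in the first and by $|h|\le\theta/8$ in the second. Hence
$$\mathbb E_Q[h(w-1)]\le\tfrac12\mathbb E_QG(w)+\rho\theta/32\le\mathbb E_QG(w).$$

**Step 2: the Chernoff bound is nearly tight under $\mathbf Q$.** Let $\gamma=\mathbf Q(X<t)$. The lemma is trivial if $\gamma\ge1/2$. It is also trivial if $\gamma=0$, because $\mathbf Q$ has full support. So assume $0<\gamma<1/2$.

Let $M(\lambda)=\mathbb E_{\mathbf Q}e^{\lambda(t-X)}$, and let $\mathbf Q_\lambda$ be the product measure with density $e^{\lambda(t-X)}/M(\lambda)$ relative to $\mathbf Q$. As $\lambda$ goes from $0$ to $\infty$, the probability $\mathbf Q_\lambda(X<t)$ moves continuously from $\gamma$ to $1$. Fix $\lambda$ at which it equals $1/2$, and put
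$$Y=\lambda(t-X)-\ln M(\lambda),\qquad \bar Y=\mathbb E_{\mathbf Q_\lambda}Y>0,\qquad \Lambda=2+\ln(1/\rho).$$

For every $x>0$,
$$x\ln^2x\le(2+\max\{0,\ln x\})(x\ln x-x+1).$$
Indeed, for $x=e^{-v}$ with $v\ge0$, this reads $v^2\le2(e^v-1-v)$. For $x=e^v$, it reads $(2+v)e^{-v}\ge2-v$, which follows by differentiation.

Under $\mathbf Q_\lambda$, the variable $Y$ is a sum of independent terms $\ln x_i$, where $x_i\le1/\rho$ is the density of the $i$-th marginal relative to $Q$. The inequality above gives
$$\operatorname{Var}_{\mathbf Q_\lambda}Y\le\sum_i\mathbb E_Q[x_i\ln^2x_i]\le\Lambda\sum_i\mathbb E_Q[x_i\ln x_i]=\Lambda\bar Y.$$

Let $b=2\sqrt{\Lambda\bar Y}$. By Chebyshev's inequality, the event $\{|Y-\bar Y|\le b\}$ has $\mathbf Q_\lambda$-measure at least $3/4$. We use it twice.

- It meets $\{X\ge t\}$, where $Y\le-\ln M(\lambda)$. Hence $M(\lambda)\le e^{b-\bar Y}$.
- It meets $\{X<t\}$ in $\mathbf Q_\lambda$-measure at least $1/4$. Hence $4\gamma\ge e^{-\bar Y-b}$.

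It follows that
$$M(\lambda)\le e^{2b-\theta\bar Y}(4\gamma)^{1-\theta}\le e^{4\Lambda/\theta}(4\gamma)^{1-\theta}.$$

**Step 3.** By Markov's inequality and (2), applied in each coordinate with $\lambda/(1+\theta)$,
$$\mathbf P(X<t)\le\mathbb E_{\mathbf P}\,e^{\lambda(t-X)/(1+\theta)}\le M(\lambda)^{1/(1+\theta)}\le4e^{4\Lambda/\theta}\gamma^{1-2\theta}.\qquad∎$$

### A.2 Proof of Lemma 4

We use the $\varepsilon$-net theorem (Blumer et al., 1989). Suppose a family of sets has at most $\Pi$ traces on any $2N$ points, and $N\ge8/\varepsilon$. Then $N$ i.i.d. points miss some member of measure at least $\varepsilon$ with probability at most $2\Pi\,2^{-\varepsilon N/2}$.

For a fixed $I$ of size $n$, our sets are halfspaces in the $5n$ indicators $\mathbb I[z_c=v]$. Their VC dimension is thus at most $5n+1$. By Sauer's lemma and a count of the sets $I$,
$$\Pi\le|\mathcal C|^n(2^d+1)^{5n+1}\le2^{15dn}.$$
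Draw the $g_j$ i.i.d. from $Q^{\otimes\mathcal C}$ and take $\varepsilon=34dn/N$. The failure probability, summed over $n\ge1$, is at most $\sum_n2\cdot2^{-2dn}<1$. ∎

## Appendix B. Lower Bounds

### B.1 Construction

**The comb.** A $(W,L)$-comb begins with a deterministic tree of depth $D=\lceil\log_{|A|}W\rceil$ with $W$ leaves and zero rewards. Each leaf is the first state of a chain of $L$ states. All actions in a chain state lead to the next state, and the chains end in a common terminal state. Every policy plays exactly $L$ *chain pairs*.

For each context independently, choose a uniform chain, and a uniform action at each of its states. Call these $L$ pairs *active*. Each chain pair is active with probability $\kappa=1/(W|A|)\le1/2$.

Under (1), take $W=\lfloor|S|/(H+1)\rfloor$ and $L=H-D$, and pad with unreachable states. Then $W\ge|S|/(4H)$ and $D\le H/2$, so
$$L\ge H/2,\qquad LW\ge|S|/8,\qquad L^2W\ge H|S|/16.\tag{3}$$
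By (3), Theorem 1 follows from the next proposition.

**Proposition 10.** *Let $d\ge C\eta^{-2}\ln(WL|A|/\alpha)$. For every convex-oracle learner with budget $T=2^{(1-\eta)d}$, there is an instance on the $(W,L)$-comb with $2^{3d}$ contexts, chain rewards in $\{\frac{1\pm\sigma}2\}$, and classes of $2^d$ functions with approximation error at most $\alpha$, on which with probability at least $0.9$,*
$$\operatorname{gap}(\pi)\ge\frac{\eta L}{1400}\min\big\{\sigma,\sqrt{\sigma W|A|\alpha}\big\}.$$

**Parameters.** Set
$$\theta=\frac\eta4,\qquad \mu=\min\Big\{\frac18,\frac{\alpha}{5\sigma\kappa}\Big\},\qquad \rho=\kappa\mu,\qquad \Delta=\frac{\theta\sqrt\mu}{12}\le\frac1{100}.$$
For $y\in\{\pm1\}$, define two laws on $Z=\{0,\pm\Delta,\pm1\}$:

| | $y\Delta$ | $-y\Delta$ | $y$ | $-y$ | $0$ |
|---|---|---|---|---|---|
| $P^0_y$ | $\frac{1+\Delta}4$ | $\frac{1-\Delta}4$ | $\mu$ | $\mu+\frac{\Delta^2}2$ | the rest |
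| $Q^0$ | $\frac{1-\Delta}4$ | $\frac{1-\Delta}4$ | $\mu$ | $\mu$ | the rest |

Let $P_y=(1-\kappa)\delta_0+\kappa P_y^0$ and $Q=(1-\kappa)\delta_0+\kappa Q^0$. The law $Q$ is symmetric and does not depend on $y$, and all its masses are at least $\rho$. Moreover,
$$P_y-Q=\frac{\kappa\Delta}2\big(\delta_{y\Delta}+\Delta\delta_{-y}-(1+\Delta)\delta_0\big).\tag{4}$$

Since $0=\frac{1}{1+\Delta}(y\Delta)+\frac{\Delta}{1+\Delta}(-y)$, equation (4) gives $\mathbb E_{P_y}\phi\ge\mathbb E_Q\phi$ for every convex $\phi$. Using $Q(0)\ge\kappa$, it also gives
$$\chi^2(P_y\|Q)\le\frac{\kappa\Delta^2}4\Big(\frac4{1-\Delta}+\frac{\Delta^2}\mu+(1+\Delta)^2\Big)\le2\kappa\Delta^2\le\frac{\rho\theta^2}{64}.$$
Thus Lemma 3 applies to convex losses whenever each $P_i$ is $P_1$ or $P_{-1}$.

**Rewards.** For each chain pair and context, draw a uniform sign $y_{s,a}(c)$, independently of everything else. If the pair is active at $c$, independently draw $u_{s,a}(c)\sim P^0_{y_{s,a}(c)}$. Otherwise set $u_{s,a}(c)=0$. This has two consequences.

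- **(a)** Given all the signs, the values $(u_{s,a}(c))_{c}$ of a fixed pair are independent, with laws $P_{y_{s,a}(c)}$.
- **(b)** Given all of $u$, the signs are independent with means $m(u_{s,a}(c))$. Here $m:Z\to[-1,1]$ is odd and $m(\pm\Delta)=\pm\Delta$, by Bayes' rule.

The reward of $(s,a)$ at $c$ is $\frac12+\frac\sigma2Y$, where $Y$ is a fresh sign with mean $m(u_{s,a}(c))$. By (b), we may generate the interaction using $Y=y_{s,a}(c)$ on the first occurrence of each context.

**Classes.** Fix $g_1,\dots,g_N$ from Lemma 4. For each chain pair, form a list of length $2N=2^d$ as follows:

- the first $N$ entries are $g_1,\dots,g_N$;
- one later entry, chosen uniformly and independently, is $u_{s,a}$;
- all other entries are copies of $g_1$.

The class $\mathcal F_{s,a}$ is the image of this list under $z\mapsto\frac12+\frac\sigma2z$. All other classes consist of zero functions.

### B.2 Good Events

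Define the *reference run* of the learner as follows. It uses the same contexts and coins as the real run. It always reads rewards from the signs $y$, and its calls are answered as if each $u_{s,a}$ were replaced by $g_1$. Given the signs, contexts and coins, this run is deterministic. Let $\pi$ be its output.

**Event $G_1$: the real run equals the reference run.** Some context repeats with probability at most $T^2/|\mathcal C|\le2^{-d}$. Otherwise, the runs differ only if a call of the reference run returns $u_{s,a}$ in the real class.

Condition on the signs, contexts and coins. A look-up finds $u_{s,a}$ with probability at most $1/N$.

Now consider a convex call of size $n$, and let $X$ be its objective as a function of $z\in Z^{\mathcal C}$. By the tie-breaking rule, the entry $u_{s,a}$ is selected only if it lies in
$$E=\{z:X(z)<\min\nolimits_jX(g_j)\}.$$
This set contains no $g_j$. By Lemma 4, property (a) and Lemma 3,
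$$\mathbb P[u_{s,a}\in E]\le B_0\,(34dn/N)^{1-2\theta}\le34dB_0\,n\,N^{-(1-2\theta)},\qquad B_0=4(e^2/\rho)^{4/\theta}.$$
The sizes of the calls sum to at most $T$, so
$$\mathbb P[\overline{G_1}]\le2^{-d}+68dB_0\,2^{-\eta d/2}.$$

**Event $G_2$: each chain pair has $|u_{s,a}(c)|=1$ on at most a $5\rho$ fraction of the contexts.** For a fixed pair, these events are independent across contexts and have probability $\kappa(2\mu+\Delta^2/2)\le2.5\rho$. Chebyshev's inequality and a union bound give
$$\mathbb P[\overline{G_2}]\le WL|A|/(\rho|\mathcal C|).$$
The function $\frac12+\frac\sigma2u_{s,a}$ equals the mean reward unless $|u_{s,a}(c)|=1$, and it always errs by at most $\sigma$. So under $G_2$, the approximation error is at most $5\sigma\rho\le\alpha$.

**Event $G_3$: $\operatorname{gap}(\pi)\ge\sigma L\Delta/10$.** Compare $\pi$ with the policy that enters the active chain and plays the active action exactly when $m(u)>0$. The sub-optimality of $\pi$ at $c$ is at least $\frac\sigma2\Gamma(c)$, where
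$$\Gamma(c)=\sum_{\text{active }(s,a)}\max\{0,m(u_{s,a}(c))\}-\sum_{\text{chain }(s,a)}q(s,a\mid\pi_c)\,m(u_{s,a}(c)).$$

Under the same conditioning, $\pi$ is fixed, and the variables $\Gamma(c)\in[-2L,2L]$ are independent. Each term of the first sum has mean at least $\Delta(1-\Delta)/4$. Since $m$ is odd and $Q$ is symmetric, (4) gives $|\mathbb E_{P_y}m|\le\kappa\Delta^2$. Hence
$$\mathbb E\,\Gamma(c)\ge L\Delta\Big(\frac{1-\Delta}4-\kappa\Delta\Big)\ge0.24\,L\Delta .$$
By Chebyshev's inequality, the average of $\Gamma$ over $\mathcal C$ is below $L\Delta/5$ with probability at most $2500/(\Delta^2|\mathcal C|)$. This bounds $\mathbb P[\overline{G_3}]$.

**Proof of Proposition 10.** We have $\mu\ge\rho\ge\alpha/(8W|A|)$, so $\ln B_0=O(\eta^{-1}\ln(W|A|/\alpha))$. For a large enough absolute constant $C$, the three failure probabilities therefore sum to at most $0.1$.

The event $G_2$ depends only on the instance. By averaging, some instance satisfies $G_2$ and has $\mathbb P[G_1\cap G_3]\ge0.9$. On $G_1\cap G_3$, the real output has gap at least $\eta\sigma L\sqrt\mu/480$. The claim follows from $\mu\ge\frac18\min\{1,W|A|\alpha/\sigma\}$. ∎

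### B.3 Proof of Theorem 2

Use the comb from (3). Give active pairs the deterministic reward $\tau=\min\{1,\alpha/(2\kappa)\}$, and give all other pairs reward zero. As $|\mathcal C|\to\infty$, the following two events have probability tending to one.

- Every pair is active on at most a $2\kappa$ fraction of the contexts. The zero function then has error at most $\alpha$.
- The gap is at least $L\tau/3$. Indeed, given the run, the active pairs at the unseen contexts are still independent across contexts and uniform. At each such context, the optimal value is $L\tau$, while the output policy has expected value $\kappa L\tau\le L\tau/2$. The law of large numbers applies.

Averaging over instances and using (3) gives the first claim. For the second, take $\tau=\min\{1,\alpha_2/\sqrt{2\kappa}\}$. ∎

### B.4 Proof of Theorem 9

Take the comb with $W=\lfloor|S|/4\rfloor$, $L=1$ and $\sigma=1$, so that the chain rewards are bits. Replace each bit by a transition to one of two paths through layers $D+1,\dots,H$. The path for bit $1$ pays $1$ per step, and the other pays nothing.

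The tree needs at most $2W+D+1$ states, and the paths need $2(H-D)$. The total is at most $|S|$.

The learner observes the same information as on the comb. Every value is multiplied by $H-D-1\in[H/2,H]$. The first claim now follows from Proposition 10, and the second from Theorem 6 applied to the comb with accuracy $\epsilon/H$. ∎

## Appendix C. Upper Bounds

We use uniform convergence (Anthony and Bartlett, 1999). For a bounded class of pseudo-dimension $d$, a sample of size $\tilde O(\xi^{-2}(d+\log\frac1\delta))$ estimates all the means to within $\xi$, with probability $1-\delta$. The same holds for the absolute losses of the class. We take a union bound over all uses.

### C.1 Sample Collection

We use the rejection sampling of Levy and Mansour (2022). Let $\beta=\epsilon/(8|S|)$, and let $\bar q^c(s)$ be the largest probability of reaching $s$ under $P^c$. Put
$$\mathcal C_s=\{c:\bar q^c(s)\ge\beta\},\qquad w_s=\mathcal D(\mathcal C_s).$$

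To sample $(s,a)$ at a context $c\in\mathcal C_s$, run a policy that attains $\bar q^c(s)$. If it reaches $s$, play $a$ and keep the example with probability $\beta/\bar q^c(s)$. Each episode yields an example with probability $\beta w_s$. The kept examples are i.i.d., with contexts from $\mathcal D(\cdot\mid\mathcal C_s)$. Under this distribution, the approximation error is at most $\alpha/w_s$.

Run $O(\beta^{-2}(n+\log\frac{|S||A|}\delta))$ episodes per pair. By a Chernoff bound, with probability $1-\delta/2$, every pair with $w_s\ge\beta$ receives $n$ examples. Pairs with too few examples get the zero predictor.

Let $\widehat r$ be the predicted rewards, and let $e_{s,a}(c)=|\widehat r^c(s,a)-r^c(s,a)|$. Let $\pi$ be optimal for $\widehat r$, and let $\pi^\star$ be optimal for $r$. Then
$$\operatorname{gap}(\pi)\le\mathbb E_c\sum_{s,a}\big|q(s,a\mid\pi^\star_c,P^c)-q(s,a\mid\pi_c,P^c)\big|\,e_{s,a}(c).$$
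Each coefficient is at most $1$. The coefficients sum to at most $2H$, and those of a single state sum to at most $2\bar q^c(s)$.

For each state, the contexts outside $\mathcal C_s$ thus contribute at most $2\beta$. If $w_s<\beta$, the contexts inside also contribute at most $2\beta$. So for every $\tau\ge0$,
$$\operatorname{gap}(\pi)\le\frac\epsilon2+2H\tau+\sum_{(s,a):\,w_s\ge\beta}w_s\,\mathbb E\big[(e_{s,a}-\tau)_+\,\big|\,\mathcal C_s\big].\tag{5}$$

In the proofs of Theorems 5 and 6, we fix a pair with $w_s\ge\beta$ and write $r(c)$ for its mean reward. Expectations over contexts are conditioned on $\mathcal C_s$.

### C.2 Proof of Theorem 5

Define
$$\Phi_c(z)=\mathbb E\big[\,|z-R-U|-|r(c)-R-U|\;\big|\;c\,\big].$$
For $z\in[0,1]$, clipping the label $R+U$ does not change this difference. By the triangle inequality, $\Phi_c(z)\le|z-r(c)|$. By uniform convergence, with $\tilde O(d/\xi^2)$ examples the oracle's answer $\widehat f$ satisfies
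$$\mathbb E\,\Phi_c(\widehat f(c))\le\alpha/w_s+\xi.$$

Let $e=|z-r(c)|$. For $|x|\le2\sigma$ we have $\mathbb E|x-U|=\sigma+x^2/(4\sigma)$. Hence $\Phi_c(z)=e^2/(4\sigma)$ when $e\le\sigma$. By convexity, $\Phi_c(z)\ge e/4$ when $e\ge\sigma$. Since $(e-\tau)_+\le e^2/(4\tau)$ for $\tau>0$, in both cases
$$(e-\tau)_+\le(4+\sigma/\tau)\,\Phi_c(z).$$

Substituting in (5) and optimizing over $\tau$ gives
$$\operatorname{gap}(\pi)\le\frac\epsilon2+4|S||A|(\alpha+\xi)+\sqrt{8\sigma H|S||A|(\alpha+\xi)}.$$
Take $\xi=\epsilon^2/(64H|S||A|)$. ∎

### C.3 Proof of Lemma 7

Constants in this proof depend only on $p$. For a signed measure $\nu$ on $[0,1]$, write $K\nu(z)=\int|z-y|^p\,d\nu(y)$.

**A measure with constant potential.** Let $a=(1-p)/2$, and let $\omega$ be the $\mathrm{Beta}(a,a)$ distribution. Its density is bounded below by a positive constant. By Fubini's theorem, $K\omega$ is absolutely continuous, with derivative proportional to $I(z)-I(1-z)$, where
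$$I(z)=\int_0^z(z-y)^{p-1}\big(y(1-y)\big)^{a-1}dy=\big(z(1-z)\big)^{-a}\int_0^1t^{a-1}(1-t)^{p-1}dt .$$
The second equality follows from the substitution $y=tz/(1-z+tz)$. Since $I(z)=I(1-z)$, the function $K\omega$ is constant on $[0,1]$.

**A dual estimate.** Let $\zeta$ be a difference of two probability measures on $[0,1]$. Put
$$b=\max_{[0,1]}K\zeta,\qquad B=\max_{[0,1]}|K\zeta|\le1.$$
Since $\int K\zeta\,d\omega=\int K\omega\,d\zeta=0$, we have $b\ge0$ and $\int|K\zeta|\,d\omega\le2b$.

Also $|K\zeta(y)-K\zeta(y')|\le2|y-y'|^p$, so $|K\zeta|\ge B/2$ on an interval of length $(B/4)^{1/p}$. These two facts give $B=O(b^{p/(1+p)})$.

The identity $|x|^p=c_p\int_{\mathbb R}(1-\cos tx)\,|t|^{-1-p}dt$, with $c_p>0$, shows that the Fourier transform of $\zeta$ satisfies
$$c_p\int_{\mathbb R}|\widehat\zeta(t)|^2\,|t|^{-1-p}dt=-\int K\zeta\,d\zeta\le2B.$$

We may assume that $\phi(0)=0$. Extend $\phi$ to a $1$-Lipschitz function on $\mathbb R$ that vanishes outside $[0,2]$. By Plancherel's theorem,
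$$\int|\widehat\phi|^2|t|^{1+p}dt\le\int|\widehat\phi|^2(1+t^2)\,dt=O(1).$$
Fourier inversion and the Cauchy–Schwarz inequality now give
$$\int\phi\,d\zeta=O(\sqrt B)=O\big(b^{p/(2+2p)}\big).$$
Hence there is an $M=\operatorname{poly}(1/\tau)$, independent of $\phi$ and $\zeta$, such that $\int\phi\,d\zeta\le\tau/2+Mb$.

**Minimax.** Let $\nu$ range over the probability measures on $[0,1]$. The sets of measures $\nu$ and $\zeta$ are convex and weakly compact, and the kernel is continuous. By the minimax theorem,
$$\min_\nu\operatorname{osc}(\phi-MK\nu)=\min_\nu\max_\zeta\int(\phi-MK\nu)\,d\zeta=\max_\zeta\Big[\int\phi\,d\zeta-M\max_{[0,1]}K\zeta\Big]\le\frac\tau2 .$$

**Discretization.** Restrict both the labels and the arguments to a grid of mesh $1/j$. This changes the oscillation by $O((M+1)j^{-p})$ and turns the minimization into a linear program. Rounding its solution to a distribution with weights in $\frac1k\mathbb Z$ costs a further $O(Mj/k)$. Suitable $j$ and $k$, polynomial in $1/\tau$, make the total cost at most $\tau/2$. ∎

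### C.4 Proof of Theorem 6

**Implementing step 2.** The functions $\phi_i(z)=-\xi\,(R_i-g(c_i))\,\psi(z-g(c_i))$ are $1$-Lipschitz. Apply Lemma 7 to each of them with $\tau=\xi^2$, obtaining labels $y_{ij}$. Make one $\ell_p$ call on all the examples $(c_i,y_{ij})$.

The factor $M/k$ is the same for all $i$. So the answer minimizes $\frac1n\sum_i\phi_i(f(c_i))=-\xi\widehat J(f)$ up to $\xi^2$, and therefore maximizes $\widehat J$ up to $\xi$.

**Estimation.** In each round, $g$ is fixed before the examples are drawn. Each summand of $\widehat J(f)$ is a monotone function of $f(c_i)$, so the summands form a class of pseudo-dimension at most $d$. With $n=\tilde O(d/\xi^2)$, we may therefore assume that in each of the first $\lfloor\xi^{-2}\rfloor+1$ rounds,
$$|\widehat J(f)-J(f)|\le\xi\quad\text{for all }f,\qquad\text{where }J(f)=\mathbb E[(r-g)\,\psi(f-g)].$$

**Termination.** An update occurs only if $J(f)>\xi$. It then decreases $\mathbb E(r-g)^2$ by at least $2\xi J(f)-\xi^2>\xi^2$, since clipping only reduces the distance to $r$. Hence there are at most $\xi^{-2}$ updates.

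**Accuracy.** When the algorithm stops, every $f$ in the class has $J(f)\le4\xi$. Since $|x|\le x\psi(x)+\xi$,
$$\mathbb E|f-g|\le\xi+\mathbb E[(f-r)\,\psi(f-g)]+J(f)\le\mathbb E|f-r|+5\xi .$$
By the triangle inequality and the infimum over $f$, we get $\mathbb E|g-r|\le2\alpha/w_s+5\xi$. Substituting in (5) with $\tau=0$ and $\xi=\epsilon/(10|S||A|)$ gives $\operatorname{gap}(\pi)\le\epsilon+2|S||A|\alpha$. ∎
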